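# THE ERROR OF THE CENTRAL PATH IN SEMIDEFINITE LEAST SQUARES IS QUANTIZED

Claude

*Autonomous unpublished manuscript*

*Abstract.* We determine how fast the central path of a strictly feasible semidefinite least-squares problem (SDLS) approaches the nearest matrix as the barrier parameter $\mu$ tends to zero. The error is known to be $\mathcal O(\mu)$ under strict complementarity. We show that in every other case its order is exactly $\sqrt\mu$. Moreover, in the second-order norm at the solution, the squared error divided by $\mu$ has a limit $\nu$. The values of $\nu$, over all instances of all sizes, are precisely
$$0,\ 1,\ \tfrac32,\ \tfrac74,\ \tfrac{15}8,\ \dots\qquad\text{and all rational numbers}\geqslant2 .$$
The same two rates hold for the iterates of the full Nesterov-Todd step algorithm of Daili and Achache, with its default parameters and matrices of order at least two. When $\nu\neq0$, their error in this norm is eventually within ten percent of $\sqrt{\nu\mu}$.

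*Keywords:* semidefinite least-squares problem; central path; strict complementarity; rate of convergence

*MSC 2020:* 65K05, 90C22, 90C25, 90C51

## 1. Introduction

Given $C,A_1,\dots,A_m$ in the space $\mathbb S^n$ of real symmetric matrices and $b\in\mathbb R^m$, the SDLS problem is
$$(\mathcal P)\qquad p^*=\min_X\ f(X)=\tfrac12\|X-C\|_F^2\quad\text{s.t. }A_i\bullet X=b_i,\ i=1,\dots,m,\quad X\succeq0 .$$
We assume throughout that the $A_i$ are linearly independent and that some feasible matrix is positive definite. The solution $X_*$ is unique. The best known special case is the nearest correlation matrix problem.

Daili and Achache [5] solve $\mathcal P$ by following the central path $X(\mu)$ with full Nesterov-Todd (NT) steps. They bound the number of steps needed to make the duality gap small. In a least-squares problem, however, the object of interest is the matrix $X_*$. We therefore ask: *at which rates, and with which constants, can $X(\mu)$ and the iterates approach $X_*$?*

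Strong convexity gives the standard bound $\|X(\mu)-X_*\|_F\leqslant\sqrt{n\mu}$. Under strict complementarity the error is $\mathcal O(\mu)$. This is due to Luo, Sturm and Zhang [7] for semidefinite optimization (SDO) and to Preiß and Stoer [10] for monotone semidefinite complementarity problems. For monotone linear complementarity problems, Monteiro and Tsuchiya [9] showed that the degenerate variables have order $\sqrt\mu$.

Degenerate semidefinite problems are less regular. Da Cruz Neto, Ferreira and Monteiro [4] described the central path of SDO under the assumption that its degenerate blocks are $\mathcal O(\sqrt\mu)$. In general other fractional powers of $\mu$ appear. They have been studied through the singularity degree [14], [15] and through Puiseux expansions [1], [8]. Such powers occur in SDLS too.

In this paper we answer the question with no further assumption on $\mathcal P$. We prove that the normalized squared error tends to a number $\nu$ which is a sum of decay exponents of dual eigenvalues. We then characterize the lists of exponents that occur. This yields all the possible values of $\nu$ and excludes every rate strictly between $\sqrt\mu$ and $\mu$ (Theorem 3.1). To our knowledge, these statements are new. For nearest correlation matrices $\nu$ is an integer. Finally, we transfer both rates to the algorithm of [5] (Theorem 4.1). Its iterates attain the fast rate without the shrinking neighborhoods used in [7].

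Three ideas are borrowed. The norm in which we measure the error comes from Shapiro's second-order optimality conditions [13]. Our condition on the exponents is a one-dimensional form of Reznick's mediated sets [12]. Our examples extend the familiar chains of $2\times2$ minors, as in [15].

We write $A\bullet B=\operatorname{Tr}(A^\top B)$. The Frobenius norm is $\|\cdot\|$ and the Moore-Penrose inverse is $A^\dagger$. A prime denotes the derivative in $\mu$. Limits and the symbols $\mathcal O$, $o$, $\Theta$, $\sim$ refer to $\mu\downarrow0$ for a fixed instance, so the implied constants may depend on the data.

Section 2 recalls the central path and the algorithm, which are analyzed in Sections 3 and 4, respectively. Section 5 gives examples and Section 6 concludes.

## 2. The central path and the algorithm

### 2.1. The central path

Let $L=\{H\in\mathbb S^n: A_i\bullet H=0,\ i=1,\dots,m\}$. A pair $(X,Z)$ is *feasible* if
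$$A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X-Z-C\in L^\perp,\qquad X,Z\succeq0 ,$$
and *strictly feasible* if also $X,Z\succ0$. Differences of feasible pairs lie in the subspace
$$\mathcal M=\{(H,W): H\in L,\ H-W\in L^\perp\}.$$
Define $\langle(H_1,W_1),(H_2,W_2)\rangle=H_1\bullet W_2$. Then
$$\langle(H_1,W_1),(H_2,W_2)\rangle=H_1\bullet H_2\quad\text{on }\mathcal M, \tag{2.1}$$
so this form is symmetric and positive semidefinite on $\mathcal M$.

The $\mu$-center $(X(\mu),Z(\mu))$ is the unique feasible pair with $XZ=\mu I$. The matrix $X(\mu)$ minimizes $f-\mu\ln\det$ under the constraints of $\mathcal P$. By (2.1), every feasible pair satisfies
$$X\bullet Z(\mu)+X(\mu)\bullet Z\leqslant X\bullet Z+n\mu. \tag{2.2}$$
Taking $\mu=1$ shows that feasible pairs with bounded gap $X\bullet Z$ are bounded.

The central path is semialgebraic, and we use two standard facts from real algebraic geometry [3]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, a semialgebraic function $h(\mu)$ is given, for small $\mu>0$, by a convergent Puiseux series. In particular:

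- if $h$ is bounded, then $h$ has a limit and $\mu h'\to0$;
- if $h>0$, then $h\sim c\mu^a$ with $c>0$ and $a$ rational, and $\mu h'/h\to a$.

Thus the path converges to a feasible pair $(X_*,Z_*)$ with $X_*Z_*=0$. By (2.1), every feasible pair satisfies
$$\|X-X_*\|^2+X\bullet Z_*+X_*\bullet Z=X\bullet Z. \tag{2.3}$$
The same holds with any optimal multiplier $\widetilde Z$ in place of $Z_*$. On the path this gives $Z(\mu)^{-1}\bullet\widetilde Z\leqslant n$, whence $\widetilde Z\preceq nZ_*$. So $Z_*$ has maximal rank. Put
$$r=\operatorname{rank}X_*,\qquad d=n-r-\operatorname{rank}Z_* .$$
Then $d=0$ if and only if a strictly complementary solution exists.

Block subscripts $B$ and $N$ refer to the range and the kernel of $X_*$.

### 2.2. The profile and the error constant

Let $\lambda_1\geqslant\dots\geqslant\lambda_n$ be the eigenvalues of $X(\mu)$, and write $\lambda_i\sim c_i\mu^{a_i}$. We call the $a_i$ the *exponents*. Since $Z(\mu)$ has the eigenvalues $\mu/\lambda_i$, we have $a_i=0$ exactly for $i\leqslant r$, and $a_i=1$ exactly for $i>r+d$. By Weyl's inequality and (2.3), the remaining eigenvalues are at most $\sqrt{n\mu}$, so their exponents lie in $[\frac12,1)$. Define
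$$\gamma_i=2(1-a_{r+i}),\qquad i=1,\dots,d .$$
The list $1\geqslant\gamma_1\geqslant\dots\geqslant\gamma_d>0$ is the *profile* of the problem. The corresponding eigenvalues of $Z(\mu)$ have the orders $(\sqrt\mu)^{\gamma_i}$.

The *second-order norm* at the solution is defined by
$$\|H\|_\sigma^2=\|H\|^2+2Z_*\bullet(HX_*^\dagger H).$$
The first term is the Hessian of $f$. The second is nonnegative and accounts for the curvature of the cone [13]. It vanishes if $X_*=0$ or $Z_*=0$.

The matrix $(X(\mu)-X_*)/\sqrt\mu$ is bounded, so it has a limit $U$. The *error constant* is
$$\nu=\|U\|_\sigma^2=\lim_{\mu\downarrow0}\frac{\|X(\mu)-X_*\|_\sigma^2}{\mu}.$$

### 2.3. The algorithm

For a strictly feasible pair $(X,Z)$, let $P\succ0$ satisfy $PZP=X$, and put $D=P^{1/2}$. The NT scaling
$$(H,W)\mapsto\mu^{-1/2}\,(D^{-1}HD^{-1},\,DWD) \tag{2.4}$$
maps $(X,Z)$ to a pair $(V,V)$, where $V^2$ is similar to $XZ/\mu$. The proximity measure is $\delta(X,Z;\mu)=\frac12\|V^{-1}-V\|$.

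The full NT-step with target $\mu$ is $(X_+,Z_+)=(X+\Delta X,Z+\Delta Z)$, where
$$(\Delta X,\Delta Z)\in\mathcal M,\qquad \Delta X+P\Delta ZP=\mu Z^{-1}-X. \tag{2.5}$$
The image of $(\Delta X,\Delta Z)$ under (2.4) is denoted by $(D_X,D_Z)$.

**Lemma 2.1** ([5], Lemmas 3.4, 3.6 and the proof of Lemma 3.7; see [6] for SDO). *If $\delta=\delta(X,Z;\mu)<1$, then $(X_+,Z_+)$ is strictly feasible and*
$$\delta(X_+,Z_+;\mu)^2\leqslant\frac{\delta^4}{2(1-\delta^2)},\qquad X_+\bullet Z_+=\mu(n+D_X\bullet D_Z).$$

Note that $D_X\bullet D_Z\leqslant\frac14\|D_X+D_Z\|^2=\delta^2$.

We consider the algorithm of [5] with its default parameters and without its stopping test.

**Algorithm 1.** Let $n\geqslant2$, $\theta=1/(3\sqrt n)$ and $\omega=1-\theta$. Start from a strictly feasible pair with $\mu_0=X_0\bullet Z_0/n$ and $\delta(X_0,Z_0;\mu_0)\leqslant1/\sqrt2$. For $k=0,1,\dots$, set $\mu_{k+1}=\omega\mu_k$ and obtain $(X_{k+1},Z_{k+1})$ from $(X_k,Z_k)$ by a full NT-step with target $\mu_{k+1}$.

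## 3. The analysis of the central path

### 3.1. A sum rule

The first lemma computes the objective value along the path in two ways.

**Lemma 3.1.** *One has $\nu=\gamma_1+\dots+\gamma_d$, and*
$$f(X(\mu))-p^*=\Big(n-r-\frac\nu2\Big)\mu+o(\mu).$$

*Proof.* Write $X=X(\mu)$, $Z=Z(\mu)$, $E=X-X_*$ and $h(\mu)=f(X)-p^*$. Since $X'\in L$,
$$h'=(X-C)\bullet X'=Z\bullet X'=\mu(\ln\det X)'\to\sum_{i=1}^na_i=n-r-\frac12\sum_{i=1}^d\gamma_i .$$
As $h\to0$, the quotient $h/\mu$ has the same limit.

On the other hand, $(X_*-C)\bullet E=Z_*\bullet E=Z_*\bullet X$. By (2.3),
$$h=Z_*\bullet X+\tfrac12\|E\|^2=n\mu-X_*\bullet Z-\tfrac12\|E\|^2. \tag{3.1}$$
From $X_*=(X-E)X_*^\dagger(X-E)$ and $XZ=\mu I$ we get
$$X_*\bullet Z=\mu X_*^\dagger\bullet X-2\mu X_*^\dagger\bullet E+Z\bullet(EX_*^\dagger E).$$
Hence $X_*\bullet Z/\mu\to r+Z_*\bullet(UX_*^\dagger U)$, and (3.1) gives $h/\mu\to n-r-\nu/2$. Comparing the two limits proves the lemma. $\square$

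In particular, $\nu$ can be read from $r$ and the objective values, without reference to the norm $\|\cdot\|_\sigma$.

### 3.2. The possible profiles

Call a list $1\geqslant\gamma_1\geqslant\dots\geqslant\gamma_d>0$ *admissible* if every $\gamma_i<1$ is the midpoint of two different elements of $\{0,\gamma_1,\dots,\gamma_d\}$. The largest element cannot be such a midpoint, so a nonempty admissible list has $\gamma_1=1$.

**Lemma 3.2.** *The profile of $\mathcal P$ is admissible.*

*Proof.* We show that every exponent $\alpha\in(\frac12,1)$ is the midpoint of two different exponents. Both are then positive, since all exponents are at most $1$. The substitution $\gamma=2(1-a)$ gives the lemma.

*Step 1: a moving frame.* Choose a semialgebraic orthogonal matrix $R(\mu)$ with $X(\mu)=R\Lambda R^\top$, where $\Lambda=\operatorname{diag}(\lambda_i)$. Put
$$G=R\Lambda^{1/2},\qquad K=\mu G^{-1}G',\qquad T_\mu(H,W)=(G^{-1}HG^{-\top},\ \mu^{-1}G^\top WG).$$
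The map $T_\mu$ multiplies $\langle\cdot,\cdot\rangle$ by $1/\mu$. So this form is symmetric and positive semidefinite on $\mathcal M_\mu=T_\mu\mathcal M$.

Differentiating $X=GG^\top$ and $Z=\mu G^{-\top}G^{-1}$ gives
$$T_\mu(\mu X',\mu Z')=(S,I-S)\in\mathcal M_\mu,\qquad S=K+K^\top .$$
Hence $S\bullet(I-S)\geqslant0$, and so $\|S\|\leqslant\sqrt n$.

The matrix $\Omega=\mu R^\top R'$ is skew-symmetric and tends to zero. We have $K_{ii}=\mu\lambda_i'/(2\lambda_i)\to a_i/2$, and $K_{ij}=\Omega_{ij}\sqrt{\lambda_j/\lambda_i}$ for $i\ne j$. If $a_j\geqslant a_i$, this entry tends to zero. If $a_j<a_i$, then $K_{ij}=S_{ij}-K_{ji}$ is bounded.

Thus $K$ has a block triangular limit $K_0$, with one diagonal block $(a/2)I$ for each distinct exponent $a$. Such a matrix is diagonalizable. Write $K_0=\sum_a(a/2)Q_a$, where the $Q_a\neq0$ are its spectral projectors.

*Step 2: an invariant subspace.* The orthogonal projector $\Pi(\mu)$ onto $\mathcal M_\mu$ is bounded and semialgebraic. It therefore converges to the projector onto a subspace $\mathcal M_0$, and $\mu\Pi'\to0$. The form $\langle\cdot,\cdot\rangle$ remains symmetric and positive semidefinite on $\mathcal M_0$.

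We have $\mu T_\mu'=-\mathcal H_\mu T_\mu$, where
$$\mathcal H_\mu(H,W)=(KH+HK^\top,\ W-K^\top W-WK).$$
Differentiating $(\mathrm{Id}-\Pi)T_\mu u=0$ for fixed $u\in\mathcal M$ yields
$$(\mathrm{Id}-\Pi)\mathcal H_\mu\Pi=-\mu\Pi'\Pi\to0 .$$
So $\mathcal M_0$ is invariant under the limit operator $\mathcal H_0$. It contains $\mathcal H_0(I,I)=\lim(S,I-S)$.

*Step 3: spectral components.* For real $w$, define the symmetric matrices
$$H_w=\sum_{a+\bar a=2w}Q_aQ_{\bar a}^\top,\qquad W_w=\sum_{a+\bar a=2w}Q_a^\top Q_{\bar a},$$
where the sums run over ordered pairs of exponent values. Put $u_w=(H_w,W_{1-w})$. Then $\mathcal H_0u_w=wu_w$ and $\sum_wu_w=(I,I)$. The invariant subspace $\mathcal M_0$ contains $\sum_wwu_w$, so it contains $u_w$ for every $w\neq0$.

Since $Q_aQ_{\bar a}=0$ for $a\ne\bar a$,
$$H_w\bullet W_{\bar w}=0\quad(w\ne\bar w),\qquad H_w\bullet W_w=\operatorname{Tr}H_w .$$
Now let $\alpha\in(\frac12,1)$ be an exponent. Then $\langle u_\alpha,u_\alpha\rangle=H_\alpha\bullet W_{1-\alpha}=0$. The Cauchy-Schwarz inequality on $\mathcal M_0$ gives
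$$0=\langle u_\alpha,u_{1-\alpha}\rangle=\operatorname{Tr}H_\alpha .$$
If $\alpha$ were not the midpoint of two different exponents, then $H_\alpha=Q_\alpha Q_\alpha^\top$ would have positive trace. This is a contradiction. $\square$

The next lemma shows that there is no other restriction.

**Lemma 3.3.** *Every admissible list of length $d$ is the profile of a strictly feasible SDLS problem with $n=d+1$ and $X_*=0$.*

*Proof.* For $d=0$, take $m=0$ and $C=-1$. Let $d\geqslant1$. Index the rows by $0,\dots,d$, put $\gamma_0=0$, and let $\Gamma$ be the set of values of $\gamma_0,\dots,\gamma_d$. For each $\gamma\in\Gamma\cap(0,1)$ choose indices $p=p(\gamma)$ and $q=q(\gamma)$ with
$$\gamma_p<\gamma<\gamma_q,\qquad\gamma_p+\gamma_q=2\gamma .$$
Different values of $\gamma$ give different pairs. For $x\in\mathbb R^\Gamma$, define $M(x)\in\mathbb S^n$ by
$$M_{ii}=x_{\gamma_i},\qquad M_{p(\gamma)q(\gamma)}=M_{q(\gamma)p(\gamma)}=x_\gamma/n,$$
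with all other entries zero.

Choose the linear constraints so that they define the range of $M$, and take $C=-\operatorname{diag}(1,0,\dots,0)$. For the vector $e$ of ones, $M(e)\succ0$ by diagonal dominance. Since $f(X)=\frac12+X_{00}+\frac12\|X\|^2$, the solution is $X_*=0$.

Write $X(\mu)=M(x(\mu))$ and $x_\gamma(\mu)=\Theta(\mu^{1-\gamma/2+s(\gamma)})$. By (3.1), $f(X(\mu))-p^*\leqslant n\mu$, so $s(0)\geqslant0$ and $s(1)\geqslant0$. The principal $2\times2$ minors give
$$2s(\gamma)\geqslant s(\gamma_p)+s(\gamma_q),\qquad\gamma\in\Gamma\cap(0,1).$$
If the minimum of $s$ were negative, this inequality would fail at the largest minimizer. Hence $s\geqslant0$. With $J=\operatorname{diag}(\mu^{1/2-\gamma_i/4})$, the positive definite matrix $J^{-1}X(\mu)J^{-1}$ has a bounded diagonal and is therefore bounded.

The matrix $\widehat X=JM(e)J$ equals $M(\hat x)$ for $\hat x_\gamma=\mu^{1-\gamma/2}$. So it is feasible, and $f(\widehat X)-p^*=\mathcal O(\mu)$. Since $X(\mu)$ minimizes $f-\mu\ln\det$,
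$$\ln\det X(\mu)\geqslant\ln\det\widehat X-\mathcal O(1).$$
Thus the determinant of $J^{-1}X(\mu)J^{-1}$ is bounded away from zero. It follows that $c^{-1}J^2\preceq X(\mu)\preceq cJ^2$ for some $c>0$ and all small $\mu$. The exponents are therefore $1-\gamma_i/2$, $i=0,\dots,d$. $\square$

It remains to find the sums of admissible lists.

**Lemma 3.4.** *A nonempty admissible list either equals $(1,\frac12,\dots,2^{1-d})$ or has sum at least $2$. Every rational number $\geqslant2$ is the sum of an admissible list.*

*Proof.* Let $2\leqslant i\leqslant d$. If $\gamma_i<\gamma_{i-1}$, then $2\gamma_i=u+l$ for some $u,l\in\{0,\gamma_1,\dots,\gamma_d\}$ with $u\geqslant\gamma_{i-1}$. So in all cases
$$2\gamma_i\geqslant\gamma_{i-1}. \tag{3.2}$$
Suppose that (3.2) is strict for some $i$, and take the first such $i$. We claim that
$$2\gamma_i\geqslant\gamma_{i-1}+\gamma_d. \tag{3.3}$$
This is clear if $\gamma_i=\gamma_{i-1}$. Otherwise $\gamma_{i-1}\leqslant u<2\gamma_{i-1}$. The earlier terms are powers of two, so $u=\gamma_{i-1}$. Then $l>0$, hence $l\geqslant\gamma_d$, which proves (3.3).

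Let $\Sigma$ be the sum of the list. Adding (3.3) to (3.2) for the other indices gives $2(\Sigma-1)\geqslant\Sigma$, that is, $\Sigma\geqslant2$.

The list $(1,1)$ has sum $2$. For positive integers $p,q$, choose $k\geqslant1$ with $\ell=2^kp+2q-q(q+1)/2\geqslant0$. Take
$$1,\ \tfrac12,\ \dots,\ 2^{1-k},\qquad 2^{-k}j/q\quad(j=q,q-1,\dots,1),$$
followed by $\ell$ further copies of $2^{-k}/q$. This list is admissible, and its sum is
$$2-2^{1-k}+2^{-k}\Big(\frac{q+1}2+\frac\ell q\Big)=2+\frac pq .\qquad\square$$

### 3.3. The strictly complementary case

The following estimate adapts the block argument of [7]. It covers points off the path, as Section 4 requires.

**Lemma 3.5.** *Let $d=0$. Uniformly over strictly feasible pairs with $\delta=\delta(X,Z;\mu)\leqslant1$,*
$$\|X-X_*\|+\|Z_{BB}\|+\|Z_{BN}\|=\mathcal O(\mu+\delta\sqrt\mu).$$

*Proof.* Put $E=X-X_*$ and $t=\mu+\delta\sqrt\mu$. The eigenvalues of $V^2$ lie in $[\frac16,6]$, and $\|V^2-I\|\leqslant5\delta$. So $X\bullet Z\leqslant6n\mu$, and $X,Z$ are bounded. Both $(X_*)_{BB}$ and $(Z_*)_{NN}$ are positive definite, so (2.3) gives
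$$E=\mathcal O(\sqrt\mu),\qquad X_{NN}=\mathcal O(\mu),\qquad Z_{BB}=\mathcal O(\mu).$$
Since $X^{-1}\preceq6Z/\mu$,
$$XZ-\mu I=X^{1/2}(X^{1/2}ZX^{1/2}-\mu I)X^{-1/2}=\mathcal O(\delta\sqrt\mu).$$
The $BN$ block of this relation yields $Z_{BN}=-X_{BB}^{-1}X_{BN}Z_{NN}+\mathcal O(t)$. Hence
$$Z_{BN}=\mathcal O(\|E\|+t),\qquad X_{BN}\bullet Z_{BN}\leqslant\mathcal O(t\|E\|).$$
The linear map
$$\mathcal M\ni(H,W)\mapsto(H,W_{BB},W_{BN}) \tag{3.4}$$
has a linear right inverse on its range. Apply this inverse to the image of $(E,Z-Z_*)$. We obtain $(E,W)\in\mathcal M$ with $W_{BB}=Z_{BB}$, $W_{BN}=Z_{BN}$ and $W=\mathcal O(\|E\|+t)$. By (2.1),
$$\|E\|^2=E_{BB}\bullet Z_{BB}+2X_{BN}\bullet Z_{BN}+X_{NN}\bullet W_{NN}\leqslant\mathcal O(t\|E\|+t^2).$$
Thus $E=\mathcal O(t)$, and the lemma follows. $\square$

### 3.4. Rates and constants

**Theorem 3.1.** *For strictly feasible SDLS problems, the following hold.*

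(i) *If $d=0$, then $\|X(\mu)-X_*\|=\mathcal O(\mu)$. If $d\geqslant1$, then $\|X(\mu)-X_*\|=\Theta(\sqrt\mu)$.*

(ii) *The lists that occur as profiles are exactly the admissible lists, and $\nu$ is the sum of the profile.*

(iii) *The set of values of $\nu$, over all instances of all sizes, is*
$$\{2-2^{1-j}: j=0,1,2,\dots\}\ \cup\ \big(\mathbb Q\cap[2,\infty)\big).$$
*Each value occurs in an instance for which $\|\cdot\|_\sigma$ is the Frobenius norm.*

(iv) *One has $2-2^{1-d}\leqslant\nu\leqslant d$, and both bounds are attained for every $d$. If $\nu<2$, then $\nu=2-2^{1-d}$ and $\gamma_i=2^{1-i}$ for all $i$.*

*Proof.* Part (ii) collects Lemmas 3.1–3.3. Parts (iii) and (iv) follow from these lemmas, Lemma 3.4, the rationality of the exponents, and the admissibility of $(1,\dots,1)$. In (i), the first assertion is Lemma 3.5 with $\delta=0$. For $d\geqslant1$ we have $\nu\geqslant1$, so $U\ne0$. $\square$

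The slow rate also holds throughout the usual wide neighborhoods of the path.

**Corollary 3.1.** *Let $d\geqslant1$ and fix $0<\tau\leqslant1$. Uniformly over strictly feasible pairs with $X\bullet Z=n\mu$ and $\lambda_{\min}(XZ)\geqslant\tau\mu$, one has $\|X-X_*\|=\Theta(\sqrt\mu)$.*

*Proof.* The upper bound follows from (2.3). From $Z\succeq\tau\mu X^{-1}$ and (2.2) we get $X(\mu)\bullet X^{-1}\leqslant2n/\tau$, so $X\succeq\tau X(\mu)/(2n)$. Since $\gamma_1=1$, the $(r+1)$-st eigenvalue of $X$ is at least a positive multiple of $\sqrt\mu$. Weyl's inequality gives the lower bound. $\square$

Recall that $X_*$ is *primal nondegenerate* if $W\in L^\perp$ and $WX_*=0$ imply $W=0$. This always holds for nearest correlation matrices, since there $W$ is diagonal and $X_*$ has unit diagonal (compare [11]).

**Corollary 3.2.** *If $X_*$ is primal nondegenerate, then $\nu=d$.*

*Proof.* Let $F$ be the orthogonal projector onto $\ker X_*\cap\ker Z_*$. By nondegeneracy, the map $H\mapsto H_{NN}$ is surjective on $L$. Choose $H\in L$ with $H_{NN}=F_{NN}$. Then $Z_*\bullet H=0$, so
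$$Z(\mu)\bullet H=(X(\mu)-X_*)\bullet H=\mathcal O(\sqrt\mu).$$
By (2.3), $Z_{BB}(\mu)=\mathcal O(\mu)$, and so $Z_{BN}(\mu)=\mathcal O(\sqrt\mu)$. Hence $Z(\mu)\bullet F=\mathcal O(\sqrt\mu)$. The compression of $Z(\mu)$ to a subspace of dimension $r+d$ is therefore $\mathcal O(\sqrt\mu)$, and so are the $r+d$ smallest eigenvalues of $Z(\mu)$. Thus every $\gamma_i$ equals $1$. $\square$

## 4. The analysis of the algorithm

In this section $\theta\leqslant0.236$, $\omega\geqslant0.764$ and $\delta_k=\delta(X_k,Z_k;\mu_k)$. For positive definite matrices, let
$$\rho(A,\widetilde A)=\|\ln(A^{-1/2}\widetilde AA^{-1/2})\| .$$
This is a metric, it is invariant under congruence and inversion, and $\rho(A,\widetilde A)\geqslant\|\ln A-\ln\widetilde A\|$; see [2], Chapter 6. By the Hoffman-Wielandt inequality, $\rho$ also bounds the Euclidean distance between the ordered vectors of logarithms of eigenvalues.

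### 4.1. Distance from the central path

**Lemma 4.1.** *Algorithm 1 is well defined, and $\delta_k\leqslant0.04$ for all large $k$.*

*Proof.* Expanding the square, as in Lemma 3.8 of [5], gives
$$\delta(X,Z;\omega\mu)^2=\omega\,\delta(X,Z;\mu)^2+\frac{\theta^2n}{4\omega}+\Big(\frac{\theta^2}{4\omega}+\frac\theta2\Big)\Big(\frac{X\bullet Z}\mu-n\Big).$$
Put $u_k=\delta(X_k,Z_k;\mu_{k+1})^2$. Then $u_0\leqslant0.54$. As long as $u_k<1$, Lemma 2.1 gives
$$u_{k+1}\leqslant\psi(u_k),\qquad\psi(u)=\frac{u^2}{2(1-u)}+0.037+0.14u .$$
The function $\psi$ is increasing and convex on $[0,1)$. Since $\psi(0.05)<0.05$ and $\psi(0.54)<0.54$, we have $\psi(u)<u$ on $[0.05,0.54]$. Hence $u_k\leqslant0.54$ for all $k$, and $u_k\leqslant0.05$ for large $k$. Then $\delta_{k+1}\leqslant0.05/\sqrt{1.9}<0.04$. $\square$

**Lemma 4.2.** *Let $\delta=\delta(X,Z;\mu)\leqslant0.04$, and let $(Y,Y^{-1})$ be the image of the $\mu$-center under (2.4). Then*
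$$\|\ln V\|\leqslant\delta,\qquad\|\ln Y\|\leqslant1.05\,\delta,\qquad\|X-X(\mu)\|\leqslant1.05\,\delta\sqrt\mu .$$

*Proof.* The first bound follows from $|\ln v|\leqslant\frac12|v-v^{-1}|$. It implies $\|V-I\|\leqslant1.021\,\delta$ and $V\succeq0.96\,I$. By (2.1),
$$\mu^{-1}\|X-X(\mu)\|^2=(V-Y)\bullet(V-Y^{-1})=\|V-I\|^2-V\bullet(Y+Y^{-1}-2I).$$
Since $y+y^{-1}-2\geqslant\ln^2y$, we obtain
$$\mu^{-1}\|X-X(\mu)\|^2+0.96\,\|\ln Y\|^2\leqslant(1.021\,\delta)^2 .$$
This gives the other two bounds. $\square$

### 4.2. Centering under strict complementarity

For fixed $\delta>0$, Lemma 3.5 gives only the rate $\sqrt\mu$. We show that the iterates become centered fast enough to attain the rate $\mu$. The first step compares two consecutive centers.

**Lemma 4.3.** *If $d=0$, then every eigenvalue of $X(\mu)^{-1}X(\omega\mu)$ is within $\mathcal O(\sqrt\mu)$ of $1$ or of $\omega$.*

*Proof.* Write $Z_1=Z_{NN}(\mu)$ and $Z_2=Z_{NN}(\omega\mu)$ in this proof. Both tend to a positive definite limit. Lemma 3.5 and the $NN$ block of $XZ=\mu I$ give
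$$X_{NN}(\mu)=\mu Z_1^{-1}+\mathcal O(\mu^2),\qquad X_{NN}(\omega\mu)=\omega\mu Z_2^{-1}+\mathcal O(\mu^2). \tag{4.1}$$

Let $W=Z(\mu)-Z(\omega\mu)$. By Lemma 3.5, the difference of the two centers has an image of size $\mathcal O(\mu)$ under (3.4). Using the right inverse, we can write $W=W^\circ+\mathcal O(\mu)$, where $W^\circ\in L^\perp$ is supported on the $NN$ block. Every primal feasible $X$ satisfies $X\bullet W^\circ=X_*\bullet W^\circ=0$. So (4.1) gives
$$(Z_2^{-1}-Z_1^{-1})\bullet W^\circ_{NN}=\mathcal O(\mu\|W^\circ\|).$$
Since $Z_2^{-1}-Z_1^{-1}=Z_2^{-1}W_{NN}Z_1^{-1}$, it follows that
$$\|Z_2^{-1/2}W_{NN}Z_1^{-1/2}\|^2=\mathcal O(\mu\|W_{NN}\|+\mu^2).$$
Hence $Z_1-Z_2=\mathcal O(\mu)$.

Now apply the congruence by $\operatorname{diag}(I,\mu^{-1/2}I)$ to $X(\mu)$ and $X(\omega\mu)$. Up to $\mathcal O(\sqrt\mu)$, they become
$$\operatorname{diag}\big((X_*)_{BB},\,Z_1^{-1}\big)\qquad\text{and}\qquad\operatorname{diag}\big((X_*)_{BB},\,\omega Z_1^{-1}\big).$$
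These matrices are bounded and uniformly positive definite, which proves the lemma. $\square$

**Lemma 4.4.** *If $d=0$, then $\delta_k=\mathcal O(\sqrt{\mu_k})$.*

*Proof.* Let $k$ be large, and write $\mu=\mu_k$ and $\delta=\delta_k\leqslant0.04$. Apply the scaling (2.4) of $(X_k,Z_k)$ with this $\mu$. Denote the images of the $\mu$-center, the $\omega\mu$-center and the next iterate by
$$(Y,Y^{-1}),\qquad(Y_+,\omega Y_+^{-1}),\qquad(\bar X,\bar Z).$$
Equation (2.5) with target $\omega\mu$ reads $\bar X+\bar Z=V+\omega V^{-1}$. Put
$$H=\bar X-Y_+,\qquad W=\bar Z-\omega Y_+^{-1},\qquad g(t)=t+\omega/t-1-\omega .$$
Then
$$H+W=g(V)-g(Y_+),\qquad H\bullet W\geqslant0. \tag{4.2}$$

The function $g$ vanishes at both $1$ and $\omega$. More precisely,
$$g(\mathrm e^\eta)=g(\omega\mathrm e^{-\eta})=\theta(1-\mathrm e^{-\eta})+\mathrm e^\eta+\mathrm e^{-\eta}-2,$$
and this is at most $0.3|\eta|$ in absolute value for $|\eta|\leqslant0.05$.

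By Lemma 4.2, $\rho(Y_+,Y_+^{1/2}Y^{-1}Y_+^{1/2})\leqslant1.05\,\delta$. The second matrix has the eigenvalues described in Lemma 4.3. So $Y_+$ has eigenvalues $w_i\mathrm e^{\eta_i}$ with
$$w_i\in\{1,\omega\},\qquad\Big(\sum_i\eta_i^2\Big)^{1/2}\leqslant1.05\,\delta+\mathcal O(\sqrt\mu)\leqslant0.05 .$$
Together with (4.2) and $\|\ln V\|\leqslant\delta$, this gives
$$\|H\|+\|W\|\leqslant\sqrt2\,\|H+W\|\leqslant0.87\,\delta+\mathcal O(\sqrt\mu).$$

Both $Y_+$ and $\omega Y_+^{-1}$ are $\succeq0.726\,I$. Hence
$$\|Y_+^{-1/2}HY_+^{-1/2}\|+\omega^{-1}\|Y_+^{1/2}WY_+^{1/2}\|\leqslant1.2\,\delta+\mathcal O(\sqrt\mu)\leqslant0.05 .$$
Since $|\ln(1+s)|\leqslant|s|/0.95$ for $|s|\leqslant0.05$,
$$\rho(\bar X,\omega\bar Z^{-1})\leqslant\rho(\bar X,Y_+)+\rho(\bar Z,\omega Y_+^{-1})\leqslant1.27\,\delta+\mathcal O(\sqrt\mu).$$
The left side equals $2\|\ln V_+\|$, where $V_+$ is the scaled matrix of the next iterate at $\mu_{k+1}$. Therefore
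$$\delta_{k+1}=\|\sinh(\ln V_+)\|\leqslant0.65\,\delta_k+\mathcal O(\sqrt{\mu_k}).$$
As $0.65<\sqrt\omega$, the sequence $\delta_k/\sqrt{\mu_k}$ is bounded. $\square$

### 4.3. The error of the iterates

**Theorem 4.1.** *Let $n\geqslant2$, and let $(X_k,Z_k)$ be generated by Algorithm 1.*

(i) *If $d=0$, then $\|X_k-X_*\|=\mathcal O(\mu_k)$.*

(ii) *If $d\geqslant1$, then for all large $k$,*
$$0.9\sqrt{\nu\mu_k}\leqslant\|X_k-X_*\|_\sigma\leqslant1.1\sqrt{\nu\mu_k}.$$

(iii) *The products $D_X\bullet D_Z$ of the scaled directions tend to zero if and only if $d=0$.*

*Proof.* Part (i) follows from Lemmas 3.5 and 4.4.

For (ii), let $k$ be large, and write $\mu=\mu_k$, $X=X(\mu)$ and $H=X_k-X$. Lemmas 4.1 and 4.2 give $\|H\|\leqslant0.042\sqrt\mu$ and $\rho(X,X_k)=\rho(Y,V)\leqslant0.082$. The latter implies $\|X^{-1/2}HX^{-1/2}\|\leqslant0.086$.

Put $F=\operatorname{diag}(X_{BB}^{-1},0)$. Then $X^{-1}-F\succeq0$, $F\to X_*^\dagger$ and $\mu(X^{-1}-F)\to Z_*$. Hence
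$$2Z_*\bullet(HX_*^\dagger H)=2\mu\,(X^{-1}-F)\bullet(HFH)+o(\mu)\leqslant\mu\|X^{-1/2}HX^{-1/2}\|^2+o(\mu).$$
It follows that $\|H\|_\sigma\leqslant(0.096+o(1))\sqrt\mu$. Since $\|X-X_*\|_\sigma\sim\sqrt{\nu\mu}$ and $\nu\geqslant1$, the triangle inequality gives (ii).

For (iii), (2.1) shows that the product at step $k$ equals $\|X_{k+1}-X_k\|^2/\mu_{k+1}$. If $d=0$, it is $\mathcal O(\mu_k)$ by (i). Conversely, suppose that it tends to zero. Summing a geometric series gives $\|X_k-X_*\|=o(\sqrt{\mu_k})$, and (ii) forces $d=0$. $\square$

## 5. Examples

Table 1 lists all profiles with $1\leqslant d\leqslant3$. The three examples after it compute $\nu$ directly from the equations of the central path.

| $d$ | profile | $\nu$ |
|---|---|---|
| 1 | $(1)$ | $1$ |
| 2 | $(1,\frac12)$ | $3/2$ |
| 2 | $(1,1)$ | $2$ |
| 3 | $(1,\frac12,\frac14)$ | $7/4$ |
| 3 | $(1,\frac12,\frac12)$, $(1,\frac23,\frac13)$ | $2$ |
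| 3 | $(1,\frac34,\frac12)$ | $9/4$ |
| 3 | $(1,1,\frac12)$ | $5/2$ |
| 3 | $(1,1,1)$ | $3$ |

Table 1. Profiles and error constants.

**Example 5.1** (Nearest correlation matrix). Take $C=ee^\top$, $n\geqslant2$, and the constraints $X_{ii}=1$. By symmetry $X(\mu)=(1-s)ee^\top+sI$, and stationarity gives
$$s^2=\frac{\mu(1-s)}{n-(n-1)s}.$$
Here $X_*=C$, $Z_*=0$ and $\|X(\mu)-X_*\|^2=n(n-1)s^2\sim(n-1)\mu$. So $\nu=d=n-1$.

**Example 5.2** (A fractional constant). Take $C=\operatorname{diag}(-1,0,0)$, and constrain $X$ to the form
$$X=\begin{bmatrix}t&y&0\\y&x&0\\0&0&y\end{bmatrix}.$$
Then $X_*=0$. With $q=tx-y^2$, the center satisfies
$$1+t=\mu x/q,\qquad x=\mu t/q,\qquad 3y^2=\mu(1-2y^2/q).$$
Since $y^2\leqslant tx=\mathcal O(\mu^{3/2})$, we get $y^2/q\to\frac12$ and $tx/q\to\frac32$. Thus $x^2\sim\frac32\mu$ and $\nu=\frac32$. The dual entry $Z_{33}=\mu/y$ has order $\mu^{1/4}$, so the dual path converges more slowly than the primal one.

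**Example 5.3** (The role of the norm). For $c>0$, take $C=\operatorname{diag}(1,-c,0)$ and
$$X=\begin{bmatrix}1&x&0\\x&t&0\\0&0&x\end{bmatrix}.$$
The center satisfies $t-x^2=\mu/(t+c)$ and $x^2=\mu/(3+2c+2t)$. Hence $X_*=\operatorname{diag}(1,0,0)$, $Z_*=\operatorname{diag}(0,c,0)$, and
$$\frac{\|X(\mu)-X_*\|^2}\mu\to\frac3{3+2c},\qquad\frac{\|X(\mu)-X_*\|_\sigma^2}\mu\to1 .$$
The Frobenius constant varies continuously with $c$. So the curvature term cannot be dropped from Theorem 3.1 (iii).

## 6. Conclusion and future work

For a strictly feasible SDLS problem, the primal error of the central path and of Algorithm 1 is either $\mathcal O(\mu)$ or of exact order $\sqrt\mu$. The error constant of the path takes a discrete series of values below $2$ and every rational value from $2$ on. The non-orthogonality of the search directions, noted in [5], disappears in the limit exactly in the fast case.

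These results are asymptotic, and we have not bounded the value of $\mu$ below which the limiting behavior is seen. Such a bound would be useful for a stopping test on $\|X_k-X_*\|$. It would also be of interest to find the possible error constants for other hyperbolicity cones.

## References

[1] *S. Basu, A. Mohammad-Nezhad*: On the central path of semidefinite optimization: Degree and worst-case convergence rate. SIAM J. Appl. Algebra Geom. *6* (2022), 299–318.

[2] *R. Bhatia*: Positive Definite Matrices. Princeton University Press, Princeton, 2007.

[3] *J. Bochnak, M. Coste, M.-F. Roy*: Real Algebraic Geometry. Springer, Berlin, 1998.

[4] *J. X. da Cruz Neto, O. P. Ferreira, R. D. C. Monteiro*: Asymptotic behavior of the central path for a special class of degenerate SDP problems. Math. Program. *103* (2005), 487–514.

[5] *C. Daili, M. Achache*: An interior-point algorithm for semidefinite least-squares problems. Appl. Math. *67* (2022), 371–391.

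[6] *E. de Klerk*: Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications. Kluwer, Dordrecht, 2002.

[7] *Z.-Q. Luo, J. F. Sturm, S. Zhang*: Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. SIAM J. Optim. *8* (1998), 59–81.

[8] *A. Mohammad-Nezhad, P. Sampourmahani, T. Terlaky*: Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080 (2026).

[9] *R. D. C. Monteiro, T. Tsuchiya*: Limiting behavior of the derivatives of certain trajectories associated with a monotone horizontal linear complementarity problem. Math. Oper. Res. *21* (1996), 793–814.

[10] *M. Preiß, J. Stoer*: Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems. Math. Program. *99* (2004), 499–520.

[11] *H. Qi, D. Sun*: A quadratically convergent Newton method for computing the nearest correlation matrix. SIAM J. Matrix Anal. Appl. *28* (2006), 360–385.

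[12] *B. Reznick*: Forms derived from the arithmetic-geometric inequality. Math. Ann. *283* (1989), 431–464.

[13] *A. Shapiro*: First and second order analysis of nonlinear semidefinite programs. Math. Program. *77* (1997), 301–320.

[14] *S. Sremac, H. J. Woerdeman, H. Wolkowicz*: Error bounds and singularity degree in semidefinite programming. SIAM J. Optim. *31* (2021), 812–836.

[15] *J. F. Sturm*: Error bounds for linear matrix inequalities. SIAM J. Optim. *10* (2000), 1228–1248.
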